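# A short optimality proof for max-min fair modular flows on fixed paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Pióro proposed a sequence of linear programs for the max-min fair allocation of integral flows to fixed paths with integral link capacities. Their main theorem states that if the last program returns an integral allocation, then this allocation is optimal, even when the earlier programs had fractional solutions. We prove the theorem in full from a single inequality: a fairer integral allocation would beat the optimal value of one of the programs already solved. The same argument covers the mixed-integer version of the algorithm. It also shows that in a sorted non-integral output, all entries before the first fractional one agree with the sorted optimum. A shortened form of the $\mathcal{NP}$-completeness reduction is included.

**Keywords:** Max-min fairness, Modular flows, Linear programming

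## 1 Introduction

The subject of this paper is Max-Min Fair (MMF) sharing of link capacities among demands, each routed on one prescribed path. With continuous flows, the problem is solved by the classical waterfilling procedure [1]. The case in which bandwidth comes in indivisible modules was studied by Nilsson and Pióro [2]. They showed that it is $\mathcal{NP}$-hard, gave an algorithm based on Linear Programs (LPs), and proved that the output of this algorithm is optimal whenever it is integral. We regard this last result, Proposition 2 of [2], as their main theorem.

The only earlier proof known to us is the original one. It introduces an auxiliary integral MMF problem for each possible upper bound on the flows, and shows that the output meets all the rounded LP bounds with equality. It then compares the output with the auxiliary optima by an induction with nested case distinctions. The proof given here needs none of these steps. It looks at the first position where a supposedly fairer allocation differs from the output, and reads off an LP that this allocation would solve better than optimally.

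The ingredients are known. Expressing max-min fairness through total shortfalls below successive levels is the distribution approach of Ogryczak, Pióro and Tomaszewski [3] (see also [4]), on which the algorithm of [2] is built. Such sums, and the comparison of sorted vectors at their first difference, are also standard in the theory of majorization; see Frank and Murota [5, Section 2]. Rounding an LP bound on an integer quantity is a basic device of integer programming [6]. Our contribution is to observe that one first-difference comparison handles the fairness order, the rounding and the stopping rule together. The proof of the main theorem relies on no cited result.

### 1.1 Notation

We keep the basic notation of [2]. The undirected edges $e=1,\dots,E$ have positive integer capacities $c_e$, measured in modules, and $r=\max_e c_e$. Each demand $d=1,\dots,D$ has a fixed simple path with at least one edge. We put $\delta_{ed}=1$ if this path uses $e$, and $\delta_{ed}=0$ otherwise.

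For an allocation vector $\boldsymbol{x}=(x_1,\dots,x_D)$, the vector $\vec{\boldsymbol{x}}$ lists the same entries in non-decreasing order. We write $\boldsymbol{w}\succ\boldsymbol{y}$ if the two vectors differ and $w_j>y_j$ at the first position $j$ where they do. The relation $\succeq$ also allows equality. Finally, $a^+=\max\{a,0\}$.

### 1.2 Problem description

The sets of feasible continuous and feasible integral allocations are

$$R=\Big\{\boldsymbol{x}\in\mathbb{R}^D:\ \boldsymbol{x}\ge 0,\ \ \sum_d\delta_{ed}x_d\le c_e\ \text{ for all } e\Big\},\qquad Q=R\cap\mathbb{Z}^D .$$

Both contain the zero vector and are contained in $[0,r]^D$. The task is to find an Optimal Integral Solution (OIS), that is, an allocation $\boldsymbol{x}\in Q$ with $\vec{\boldsymbol{x}}\succeq\vec{\boldsymbol{z}}$ for every $\boldsymbol{z}\in Q$.

## 2 Computational complexity

For completeness we first treat the hardness result of [2], which is not used later. In the decision problem FIXMMF-MF, one is given an instance as above and a non-negative integral target vector $\boldsymbol{x}^T$. The question is whether some $\boldsymbol{x}\in Q$ satisfies $\vec{\boldsymbol{x}}\succeq\vec{\boldsymbol{x}}^T$. The proof below is the set packing reduction of [2], restricted to triples and without its extra source and sink vertices.

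**Proposition 1 (Nilsson and Pióro).** *FIXMMF-MF is $\mathcal{NP}$-complete.*

*Proof.* The allocation is a certificate with entries at most $r$, so the problem is in $\mathcal{NP}$. We reduce from EXACT COVER BY 3-SETS, which is $\mathcal{NP}$-complete [7]: given $n\ge q$ three-element subsets of a set $U$ of size $3q$, decide whether $q$ of them are pairwise disjoint.

Take the complete graph with two vertices $a,a'$ for each $a\in U$, and give all edges capacity 1. For each triple $\{a,b,c\}$, listed in any order, create a demand with path $a,a',b,b',c,c'$. Two paths share an edge exactly when their triples intersect. Hence $Q$ consists of the incidence vectors of families of pairwise disjoint triples. The target with $n-q$ zeros and $q$ ones can therefore be met exactly when some such family has at least $q$ members. □

## 3 The algorithm

For $k=1,2,\dots$, the algorithm of [2] solves the linear program

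$$
\begin{aligned}
P_k:\qquad \tau_k=\min\ &\sum_d t_{kd}\\
\text{s.t.}\quad & t_{ld}\ge l-x_d,\quad t_{ld}\ge 0, && l=1,\dots,k,\ \ d=1,\dots,D,\\
&\sum_d t_{ld}\le\lceil\tau_l\rceil, && l=1,\dots,k-1,\\
&\boldsymbol{x}\in R .
\end{aligned}
$$

**Algorithm 1.** Solve $P_1,P_2,\dots$ in turn, taking any optimal solution of each. Stop after $P_k$ if $k=r$, or if all entries of the allocation just found are smaller than $k$. Output this last allocation.

Lowering each $t_{ld}$ to $(l-x_d)^+$ preserves feasibility and does not increase the objective. So, in terms of the *shortfall*

$$F_l(\boldsymbol{x})=\sum_d\,(l-x_d)^+,$$

which does not depend on the order of the entries, $P_k$ reads

$$\tau_k=\min\big\{F_k(\boldsymbol{x}):\ \boldsymbol{x}\in R,\ \ F_l(\boldsymbol{x})\le\lceil\tau_l\rceil\ \text{ for } 1\le l<k\big\}. \tag{1}$$

The minimum exists because the feasible set is compact and non-empty: it contains the zero vector if $k=1$, and the previous minimizer if $k>1$.

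**Proposition 2 (Nilsson and Pióro).** *If the output $\boldsymbol{x}$ of Algorithm 1 is integral, then $\boldsymbol{x}\in Q$ and $\boldsymbol{x}$ is an OIS.*

*Proof.* Let $P_K$ be the last program solved. Since $\boldsymbol{x}$ is integral and optimal for $P_K$, we have $\boldsymbol{x}\in Q$ and $F_l(\boldsymbol{x})\le\lceil\tau_l\rceil$ for $1\le l\le K$.

Suppose that $\vec{\boldsymbol{z}}\succ\vec{\boldsymbol{x}}$ for some $\boldsymbol{z}\in Q$. Write $\boldsymbol{y}=\vec{\boldsymbol{x}}$ and $\boldsymbol{w}=\vec{\boldsymbol{z}}$, let $j$ be the first position where they differ, and put $k=y_j+1$. As $y_j<w_j$ are integers, $k\le w_j\le r$. The stopping rule gives $K=r$ or $y_j<K$, so $k\le K$.

Let $1\le l\le k$. The entries of $\boldsymbol{w}$ from position $j$ on are at least $k$ and contribute nothing to $F_l(\boldsymbol{z})$. The earlier entries are those of $\boldsymbol{y}$. Therefore

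$$F_l(\boldsymbol{z})=\sum_{i<j}(l-y_i)^+\ \le\ F_l(\boldsymbol{x})-(l-y_j)^+\ \le\ \lceil\tau_l\rceil-(l-y_j)^+ . \tag{2}$$

Taking $l<k$ in (2) shows that $\boldsymbol{z}$ is feasible in (1). Taking $l=k$ gives $F_k(\boldsymbol{z})\le\lceil\tau_k\rceil-1<\tau_k$, which contradicts the minimality of $\tau_k$. □

As in [2], the intermediate solutions and their objective values may be fractional, and the algorithm may stop before step $r$.

If the constraint $\boldsymbol{x}\in\mathbb{Z}^D$ is added to every $P_k$, then $Q$ takes the place of $R$ in (1), and the proof applies word for word. The output is now necessarily integral, so this mixed-integer version of the algorithm always returns an OIS, as stated in [2].

## 4 A property of non-integral outputs

The LP version can end with a fractional allocation, as the following instance from [2] shows.

*Example 1.* Take a star with three edges of capacity 1 and one demand for each pair of leaves. Here $r=1$, and the only optimal allocation of $P_1$ is $(\tfrac12,\tfrac12,\tfrac12)$. The sorted OIS is $(0,0,1)$.

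However, the contradiction in the proof of Proposition 2 uses the integrality of only one entry of the output, namely $y_j$. This gives a stronger statement, of which Proposition 2 is the case $m=D$.

**Proposition 3.** *Let $\boldsymbol{x}$ be any output of Algorithm 1, and let $\boldsymbol{y}=\vec{\boldsymbol{x}}$. If $y_1,\dots,y_m$ are integers, then they are the first $m$ entries of the sorted OIS.*

*Proof.* Let $\boldsymbol{z}$ be an OIS and $\boldsymbol{w}=\vec{\boldsymbol{z}}$. Suppose that $\boldsymbol{w}$ and $\boldsymbol{y}$ first differ at a position $j\le m$. Rounding all entries of $\boldsymbol{x}$ down gives a member of $Q$ whose sorted vector begins with $y_1,\dots,y_m$. The optimality of $\boldsymbol{z}$ therefore forces $w_j>y_j$.

Since $y_j$ and $w_j$ are integers, $k=y_j+1$ satisfies $k\le w_j$ and $k\le K$ as before. Thus (2) holds for $1\le l\le k$, and again contradicts the minimality of $\tau_k$. □

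## 5 Conclusions

The optimality theorem of Nilsson and Pióro follows from inequality (2). If an integral allocation first improved on the sorted output at an integer entry $y_j$, it would be feasible for $P_{y_j+1}$ with a value below the optimum of that program. The same observation proves that the mixed-integer version is exact, and certifies the initial integer entries of any sorted output. It does not guarantee that the LP version ends with an integral allocation, and Example 1 shows that no such guarantee holds in general.
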